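# Minimizing Safe First-Order Logical Decision Trees Is Tower-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how hard it is to minimize the number of nodes, or the depth, of a safe first-order logical decision tree. Both minima are computable, but computing or even approximating them is *Tower-hard*, and every smallest tree may need *non-elementarily many variables*. Without negative literals, exponentially many variables suffice.

## 1 Introduction

First-order logical decision trees (FOLDTs) [1] classify relational data by successive tests, each given by a conjunction of literals. Gillis and Van den Bussche [8] characterized the queries expressed by *safe* FOLDTs as the Boolean combinations of safe existential sentences. One query has many trees. For example, take a directed graph $E$ with red nodes $R$ and blue nodes $B$, and the property that every red node has a loop and some blue node is red or has an edge to a red node. A direct translation makes three tests:

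$$(\exists x)(R(x)\wedge\neg E(x,x)),\qquad(\exists x)(B(x)\wedge R(x)),\qquad(\exists x,y)(B(x)\wedge E(x,y)\wedge R(y)).\tag{$*$}$$

Two suffice, because the second implies the third once the first has failed.

We ask *how few* tests a given query needs, and whether a smallest tree can be found. Even decidability is not evident. There are infinitely many trees with a given number of nodes, and a very long test might do the work of several short ones.

We show that this happens on an enormous scale. The tests of a smallest tree can always be bounded by a tower of exponentials whose height is linear in the number of nodes, and a linear height is sometimes necessary. The minimization problem is complete for the class Tower [12]. It is already Tower-hard to tell a tree that can be compressed to a tiny fraction of its nodes from one that cannot be compressed by more than a factor of three.

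For propositional decision trees, minimization is NP-hard [15] and hard to approximate within any constant factor [13]. A single conjunctive query can be minimized without introducing variables [6]. The closest results known to us concern fitting one conjunctive query to examples. That problem is coNExpTime-complete [3,14], and the query may need exponential size [4]. From this line of work we borrow direct products, which go back to Plotkin's least general generalizations [10], and the familiar use of cycles of prime length. Alternating between closures of positive and of negative instances is the classical method for difference hierarchies; see [2]. Our construction makes every alternation cost another exponential.

## 2 Preliminaries

Vocabularies are finite and relational, arities are positive, and interpretations have nonempty domains. Literals do not involve equality. We put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Between integers, $\equiv$ is congruence modulo 2. The class Tower consists of the problems decidable in time $\exp_{p(n)}(1)$ for some elementary function $p$, and hardness refers to elementary many-one reductions [12].

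A *test* is the existential closure of a conjunction of literals, possibly empty. Its *width* is its number of variables. It is *safe* if each variable occurs in a positive literal. A *safe clause* is the negation of a safe test, which we write as an implication with implicit universal quantifiers.

The *canonical interpretation* of a test has the variables as elements (or one dummy element if there are none) and the positive literals as facts. A satisfiable test holds in its canonical interpretation. We write $I\to J$ if there is a homomorphism from $I$ to $J$. A negation-free test with canonical interpretation $C$ holds in $I$ if and only if $C\to I$.

In a *product* of interpretations, an atom holds if it holds in every coordinate. The *pullback* of $I$ along a map $f:\Delta\to\mathrm{dom}(I)$ has domain $\Delta$, and $R(\bar u)$ holds in it if $R(f(\bar u))$ holds in $I$. A clause true in $I$ is true in every pullback of $I$.

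**Lemma 1.** *Let $F$ be a set of tests whose widths sum to at most $k\ge1$. Every interpretation $I$ has an induced subinterpretation $I'$ with at most $k$ elements that agrees with $I$ on $F$. Every test that fails in $I$ fails in $I'$.*

*Proof.* Keep one tuple of witnesses for each member of $F$ true in $I$, or an arbitrary element if this keeps nothing. Witnesses in $I'$ are witnesses in $I$. □

## 3 First-Order Logical Decision Trees

A FOLDT is a finite binary tree whose leaves are labeled `yes` or `no` and whose internal nodes $n$ are labeled by conjunctions of literals $\lambda_n$. As in [8], a *leftish ancestor* of $n$ is a node that has $n$ in its left subtree. The tree is *safe* if each variable of a negative literal occurs in a positive literal, either earlier in the same label or in the label of a leftish ancestor.

Let $\psi_n$ be the conjunction of the labels of the leftish ancestors of $n$. The *test at* an internal node $n$ is the existential closure $q_n$ of $\psi_n\wedge\lambda_n$. An interpretation starts at the root, goes left at $n$ if it satisfies $q_n$, and goes right otherwise. The leaf it reaches gives the answer. This is the semantics of [8], in the form obtained in the proof of Lemma 1 there.

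The tests of a safe FOLDT are safe. Conversely, any decision tree over safe tests becomes an equivalent safe FOLDT of the same shape when variables are renamed apart and positive literals are written first. We pass freely between the two descriptions.

### 3.1 Size and rank

The *size* of a tree is its number of internal nodes. Its *depth* is the largest number of internal nodes on a branch. Its *length* is the number of symbols needed to write it down, including its vocabulary with arities in unary.

Two trees are *equivalent* if they express the same query. By Lemma 1, inequivalent trees differ on an interpretation whose cardinality is at most the total width of their tests (or 1). So equivalence is decidable in elementary time, and it coincides with equivalence on finite interpretations.

Number the leaves of a tree of size $s$ from right to left as $0,\dots,s$. Let $\rho_i$ be the existential closure of $\psi_n$, where $n$ is leaf $i$. The *rank* of an interpretation is the number of the leaf it reaches. The next lemma is the translation of trees into decision lists from [1].

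**Lemma 2.** *The rank of $I$ is the largest $i$ with $I\models\rho_i$.*

*Proof.* If $I$ reaches leaf $i$, then $\rho_i$ is either `true` or the last test at which $I$ went left. If $i'>i$, the branch to leaf $i'$ goes left at some node $n$ where $I$ goes right. Then $\rho_{i'}$ implies $q_n$, which fails in $I$. □

*Example 1.* Place the tests $(*)$ in order along a chain of right children. The leaves $3,2,1,0$ are labeled `no`, `yes`, `yes`, `no`. The sentences $\rho_3,\rho_2,\rho_1$ are the three tests, and $\rho_0$ is `true`.

## 4 The smallest equivalent safe FOLDT

Our main results are the following four theorems.

**Theorem 1.** *There is a constant $\kappa$ with the following property. If a safe FOLDT of length $\ell$ is equivalent to a safe FOLDT $T'$ of size $s$, then it is equivalent to one that has the shape of $T'$ and length at most $\exp_{2s+\kappa}(\ell)$.*

**Theorem 2.** *There are a vocabulary $\tau$ and a constant $\kappa$ such that, for all $m\ge1$ and $N\ge6$, some safe FOLDT $T$ over $\tau$, of size $N+\kappa$ and length $N^{O(m)}$, has these properties:*

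1. *$T$ is equivalent to a safe FOLDT of size $m+\kappa$ and depth at most $\lceil\log_2(m+1)\rceil+\kappa$;*
2. *every equivalent safe FOLDT of size less than $N/2-1$ has more than $\exp_m(N)$ variables.*

**Theorem 3.** *Deciding whether a given safe FOLDT has an equivalent one of size at most a given number is Tower-complete, and the same holds for depth. Moreover, over a fixed vocabulary and for each fixed $k\ge2$, it is Tower-hard to distinguish the following cases for a safe FOLDT of size $n$:*

1. *some equivalent safe FOLDT has a size $s$ with $\exp_k(s)\le n$;*
2. *every equivalent safe FOLDT has size at least $n/3$.*

**Theorem 4.** *Let $T$ be a negation-free FOLDT of length $\ell$. Among all safe FOLDTs equivalent to $T$, the least size and the least depth are each attained by a negation-free tree of length $2^{O(\ell\log\ell)}$.*

For fixed $m$ and large $N$, the second item of Theorem 2 applies to every tree of least size and every tree of least depth. The length $\ell$ of $T$ is then at most $2^N$, so these trees have more than $\exp_{m-1}(\ell)$ variables. Hence the height of the tower in Theorem 1 is optimal up to a factor of two and an additive constant.

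We prove Theorems 1 and 4 first. For the lower bounds, Lemmas 4–6 turn two sets of clauses into a query and analyze its trees, and Lemmas 7–9 supply suitable clauses.

### 4.1 Upper bounds

**Lemma 3.** *Let $q$ be a safe test, let $k\ge1$, and let $\mu$ bound the number of interpretations with domain $\{1,\dots,k'\}$ for some $k'\le k$. Some safe test $q'$ of width at most $k^\mu$ implies $q$ and agrees with $q$ on all interpretations with at most $k$ elements.*

*Proof.* Choose a satisfying assignment in each of these interpretations that satisfies $q$. Obtain $q'$ by identifying two variables whenever all chosen assignments agree on them. At most $k^\mu$ variables remain. As a substitution instance of $q$, the test $q'$ is safe and implies $q$. The chosen assignments still satisfy it. □

*Proof of Theorem 1.* Let $T$ be the tree of length $\ell\ge2$. Regard $T'$ as a decision tree over safe tests. We replace its tests one at a time, recursively treating the right subtree, then the root, then the left subtree. Thus, when node $n$ is treated, its leftish ancestors and the nodes of its right subtree have all been treated.

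Let $F$ consist of the tests of $T$ and the new tests introduced so far, and let $k$ bound their total width. Replace the test $q$ at $n$ by the test $q'$ of Lemma 3.

*The replacement preserves equivalence to $T$.* Only an interpretation $I$ that reaches $n$ and satisfies $q\wedge\neg q'$ changes its route. Take $I'$ as in Lemma 1. It reaches $n$, since the tests of the leftish ancestors are in $F$ and failed tests still fail. It fails $q'$, and hence fails $q$ because it has at most $k$ elements. The tests of the right subtree are in $F$. So $I'$ reaches in the old tree the leaf that $I$ reaches in the new tree. The old tree is correct on $I'$, and $T$ gives the same answer on $I$ and $I'$. Therefore the new tree is correct on $I$.

*The bound.* Start with $k_0=\ell^2$. From $k=k_i$ we may pass to $k_{i+1}=k+k^\mu$, where $\mu=k2^{\ell k^\ell}$. Put $y_i=k_i^{\ell+3}$. Then

$$\log_2y_{i+1}\le(\ell+3)(\mu+1)\log_2k\le4k^3\,2^{\ell k^\ell}\le2^{y_i},$$

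so $y_s\le\exp_{2s}(\ell^{2\ell+6})$. Each of the $s\le k_s$ final tests has at most $2\ell k_s^\ell$ distinct literals. The final length is therefore polynomial in $y_s$. □

*Proof of Theorem 4.* Let $C_1,\dots,C_n$ be the canonical interpretations of the tests of $T$. For $X\subseteq\{1,\dots,n\}$ put $C_X=\prod_{i\in X}C_i$. The empty product is a single element at which all atoms hold. Let $\mathcal L$ consist of the disjoint unions of a set of the $C_X$ and one isolated element. Products distribute over disjoint unions, and $C_X\times C_Y$ is homomorphically equivalent to $C_{X\cup Y}$. So $\mathcal L$ is closed under products up to homomorphic equivalence.

For an interpretation $I$, let $I^-\in\mathcal L$ be formed from all $C_X$ with $C_X\to I$. For $A\in\mathcal L$ we have $A\to I$ if and only if $A\to I^-$. In particular, $T$ gives the same answer on $I$ and $I^-$.

Let $T'$ be an equivalent safe tree. We may assume that its tests are satisfiable, since other nodes can be bypassed. For a test $q$ of $T'$ with canonical interpretation $C_q$, let $A_q\in\mathcal L$ be homomorphically equivalent to the product of all $A\in\mathcal L$ with $C_q\to A$. Let $q'$ be the negation-free test listing the facts of $A_q$. Then

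$$I\models q'\iff A_q\to I\iff A_q\to I^-\iff C_q\to I^-.$$

Let $I^*$ be the disjoint union of $I^-$ and all those $C_q$ that map to $I^-$. It is homomorphically equivalent to $I^-$, and it satisfies $q$ if and only if $C_q\to I^-$. So the tree with tests $q'$ treats $I$ as $T'$ treats $I^*$. It is correct, because $T$ gives the same answer on $I$, $I^-$ and $I^*$.

Each $q'$ has length $2^{O(\ell\log\ell)}$, and a tree of least size or least depth has size at most $2^\ell$. □

### 4.2 A query with two trees

Fix an integer $N\ge6$, vocabularies $\omega\subseteq\omega'$, a negation-free test $\sigma$ over $\omega$, and finite sets $\Gamma_0,\Gamma_1$ of safe clauses over $\omega'$. An $\omega$-interpretation is *$b$-admissible* if it has an expansion to $\omega'$ satisfying $\Gamma_b$. We write $U\sqsubseteq V$ if $U$ and $V$ have the same domain and $R^U\subseteq R^V$ for all $R\in\omega$. The symbols outside $\omega$ are ignored in this comparison.

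The vocabulary $\tau$ has unary symbols $S,H,O$ and binary symbols $G,D$. For each $R\in\omega'$ it also has a symbol $\hat R$ with two additional arguments. For elements $t,x$ of a $\tau$-interpretation $I$, let $I[t,x]$ be the $\omega'$-interpretation on $\mathrm{dom}(I)$ in which $R(\bar u)$ means $\hat R(t,x,\bar u)$.

An element $t$ has *type* 1 if $O(t)$ holds, and type 0 otherwise. It is a *switch* if $\neg H(t)\wedge G(t,t')\wedge H(t')$ holds for some $t'$. We call $I$ *legal* if the following hold for all switches $t,z$ and all elements $x,y$.

- **(A1)** If $S(x)$ and $t$ has type $b$, then $I[t,x]\models\Gamma_b$.
- **(A2)** If $G(x,y)$, then $I[t,x]\sqsubseteq I[t,y]$.
- **(A3)** If $S(x)$, then $D(t,x)$. If $D(t,x)$ and $G(x,y)$, then $D(t,y)$.
- **(A4)** If $D(t,z)$ and $S(x)$, then $I[t,t]\sqsubseteq I[z,x]$.

Written out, these are $g=|\Gamma_0|+|\Gamma_1|+2|\omega|+2$ safe clauses.

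A *spine* is a sequence $x_0,\dots,x_{2N}$ such that $S(x_0)$, $\neg H(x_0)$ and $H(x_{2N})$ hold, $G(x_k,x_{k+1})$ holds for all $k<2N$, and each $x_k$ has type $k\bmod2$. The following statements are safe tests:

- $\pi$: there are a spine and a switch $t$ with $I[t,t]\models\sigma$;
- $\theta_j$, for $0\le j<2N$: there is a spine with $\neg H(x_j)$ and $H(x_{j+1})$.

The width of $\pi$ is $2N+3+\mathrm{width}(\sigma)$. Whenever $\pi$ holds, so does some $\theta_j$. Our query is

$$Q:\qquad I\text{ is legal},\quad I\models\pi,\quad\text{and}\quad I\models\theta_j\text{ for some odd }j.$$

Checking these conditions in order gives a safe FOLDT $T_Q$ of size $N+g+1$.

In a legal interpretation, let $z$ be a switch on a spine starting at $x_0$, and let $t$ be any switch. Then $D(t,z)$ holds by (A3). So (A4) and (A2) give

$$I[t,t]\sqsubseteq I[z,x_0]\sqsubseteq I[z,z].\tag{$\dagger$}$$

Thus a switch on a spine inherits the data of all switches and must extend it according to its type. A tree can exploit this to learn the type without locating the switch.

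A *ladder* of height $m$ is a sequence $\chi_0=\sigma,\chi_1,\dots,\chi_m$ of negation-free tests over $\omega$ such that, for $0\le i\le m$, every $(i\bmod2)$-admissible model of $\chi_i$ satisfies $\chi_{i+1}$. Here $\chi_{m+1}$ stands for `false`.

**Lemma 4.** *If there is a ladder of height $m$, then $Q$ has a safe FOLDT of size $m+g+1$ and depth at most $\lceil\log_2(m+1)\rceil+g+1$.*

*Proof.* First check legality and $\pi$. Let $\hat\chi_i$ say that $I[t,t]\models\chi_i$ for some switch $t$. For $i\le m$ this is a safe test. We know that $\hat\chi_0$ holds and $\hat\chi_{m+1}$ fails. A binary search with $m$ nodes therefore finds an $i$ such that $\hat\chi_i$ holds and $\hat\chi_{i+1}$ fails.

Suppose that $\theta_j$ holds for some $j\equiv i$, and let $z=x_j$ on a witnessing spine. By $(\dagger)$ and (A1), $I[z,x_0]$ satisfies $\chi_i$ and $\Gamma_{i\bmod2}$. So it satisfies $\chi_{i+1}$, and by $(\dagger)$ so does $I[z,z]$. This is a contradiction. Since some $\theta_j$ holds, the correct answer is `yes` exactly when $i$ is even. □

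### 4.3 An adversary

The *row* of an element $t$ is the set of all atoms $D(t,x)$ and $\hat R(t,x,\bar u)$. It is *full* if they all hold and *empty* if none holds.

A *frame with position $j$*, where $0\le j<2N$, is a finite legal model $I$ of $\pi$ with distinct elements, which we name $0,\dots,2N$, such that:

- **(F1)** $S=\{0\}$, and the $G$-edges with an endpoint in $\{0,\dots,2N\}$ are exactly the pairs $(k,k+1)$ with $k<2N$. The element $k$ has type $k\bmod2$, and $H(k)$ holds if and only if $k>j$.
- **(F2)** Every element satisfying $H$ has an empty row. The elements $k<j$ have full rows.

The only spine of a frame is $0,\dots,2N$, and the only switch on it is $j$. So a frame satisfies $Q$ if and only if its position is odd. Its *top*, written $\mathrm{top}(I)$, is the $\omega$-reduct of $I[j,0]$. By $(\dagger)$, $I[t,t]\sqsubseteq\mathrm{top}(I)$ for every switch $t$.

The next lemma is the main step. A test that holds at two positions also holds at every position between them, and it cannot prevent the top from growing there.

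**Lemma 5.** *Let $(I_a)$ be a finite nonempty family of frames, with positions $j_a$, all satisfying a test $q$. There is an induced subinterpretation $U$ of $\prod_a\mathrm{top}(I_a)$, with at most $\mathrm{width}(q)+\mathrm{width}(\pi)$ elements, that has the following property. If $\min_aj_a<j<\max_aj_a$ and $V\sqsupseteq U$ is $(j\bmod2)$-admissible, then some frame with position $j$ and top $V$ satisfies $q$.*

*Proof.* Give $q$ and $\pi$ disjoint variables, and choose in each $I_a$ an assignment satisfying both. Together these assignments send each variable to a tuple in $\prod_a\mathrm{dom}(I_a)$. Let $\Delta$ be the set of these tuples, and let $U$ be induced on $\Delta$. The spine variables of $\pi$ yield the constant tuples $(k,\dots,k)$. We call these *spine elements* and denote them by $k$. The other elements of $\Delta$ are *outer*.

An atom on $\Delta$ is *forced* if it has the same truth value in all coordinates. Every $\tau$-interpretation on $\Delta$ that gives the forced atoms these values satisfies $q$ and $\pi$.

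*Construction.* Let $V'$ be an expansion of $V$ satisfying $\Gamma_{j\bmod2}$. Define $I$ on $\Delta$ as follows.

1. The relations $S$ and $G$ are those of the product.
2. A spine element $k$ has type $k\bmod2$, and satisfies $H$ if and only if $k>j$. Its row is full if $k<j$ and empty if $k>j$. In the row of $j$, we put $I[j,x]=V'$ for all $x$, and let $D(j,x)$ hold exactly for spine elements $x$.
3. An outer element $t$ satisfies $H$ if and only if all its coordinates do. Choose an index $a(t)$, with $\neg H(t_{a(t)})$ if possible. The type of $t$ is that of $t_{a(t)}$. If $x$ is a spine element, the atoms $D(t,x)$ and $\hat R(t,x,\bar u)$ take their values from coordinate $a(t)$. If $x$ is outer, each of them holds if and only if it holds in all coordinates.

*Forced atoms are respected.* This is clear except for $H(k)$ and the row of $k$, for spine elements $k$. If $k\le j$, then in a frame with $j_a>j$ the atom $H(k)$ fails and the row of $k$ is full. So we may make $H(k)$ false and any atom in the row true. If $k\ge j$, then in a frame with $j_a<j$ the atom $H(k)$ holds and the row of $k$ is empty. So we may make $H(k)$ true and any atom in the row false. This covers all the choices made, and hence $I\models q\wedge\pi$.

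*Conditions (F1) and (F2) hold.* A $G$-neighbor of a spine element is a spine element, by (F1) in each coordinate. An outer element satisfying $H$ has an empty row in every coordinate, and hence in $I$. The rest holds by definition.

*$I$ is legal.* The only switch among the spine elements is $j$, and (A1)–(A3) clearly hold for it. So does (A4), since the only switch $z$ with $D(j,z)$ is $j$.

Let $t$ be an outer switch and put $a=a(t)$. Its witness $t'$ is outer, so $G(t,t')$ and $H(t')$ hold in every coordinate. Hence $t_a$ is a switch, and every other coordinate of $t$ is a switch or has an empty row. Consequently:

> If some atom in the row of $t$ holds in all coordinates, then all coordinates of $t$ are switches. $(\ddagger)$

For (A1), note that $I[t,0]$ is the pullback of $I_a[t_a,0]$ along the $a$-th projection, and that $t$ has the type of $t_a$.

For (A2) and (A3), the atom $D(t,0)$ and the conditions on edges between spine elements are inherited from $I_a$. Every other edge joins two outer elements. On such an edge, a true premise atom holds in all coordinates. By $(\ddagger)$ and the legality of the frames, so does the conclusion.

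For (A4), suppose that $z$ is a switch and that $D(t,z)$ and $\hat R(t,t,\bar u)$ hold, where $R\in\omega$. We must show $\hat R(z,0,\bar u)$. Since $t$ is outer, $\hat R(t,t,\bar u)$ holds in all coordinates, and $(\ddagger)$ applies. There are two cases.

1. $z=j$. By $(\dagger)$ in each frame, $R(\bar u)$ holds in the product of the tops. So it holds in $U$, and hence in $V$, as required.
2. $z$ is outer. Then $D(t,z)$ holds in all coordinates. For $a'=a(z)$, both $t_{a'}$ and $z_{a'}$ are switches. So (A4) in $I_{a'}$ gives $\hat R(z_{a'},0,\bar u_{a'})$, from which $\hat R(z,0,\bar u)$ takes its value.

Thus $I$ is a frame with position $j$ and top $V$. □

Let $w$ be a natural number or $\infty$. A *$w$-strategy* is a sequence $\mathcal P_0,\dots,\mathcal P_N$ of classes of finite $\omega$-interpretations with two properties.

- **(S1)** The canonical interpretation of $\sigma$ is in $\mathcal P_0$. If $U$ is finite and $U\to U'\in\mathcal P_n$, then $U\in\mathcal P_n$.
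- **(S2)** Let $n<N$ and $b\in\{0,1\}$, and let $U\in\mathcal P_n$ have at most $w$ elements. Then there is a finite nonempty family $(V_c)_{c\in C}$ of $b$-admissible interpretations $V_c\sqsupseteq U$ such that $\prod_{c\in C'}V_c\in\mathcal P_{n+1}$ for every $C'\subseteq C$ with $|C'|\ge|C|/N$.

**Lemma 6.** *If there is a $w$-strategy, then every safe FOLDT for $Q$ of size $s<N/2-1$ has more than $w-\mathrm{width}(\pi)$ variables. If $w=\infty$, there is no such FOLDT.*

*Proof.* Suppose that some such tree has at most $w-\mathrm{width}(\pi)$ variables, and let $\rho_0,\dots,\rho_s$ be as in Lemma 2. Let $J_i$ be the set of positions of the frames satisfying $\rho_i$. Call a position *critical* if it is the least or greatest element of some $J_i$. There are at most $2(s+1)<N$ critical positions. So there is an even position $j_0$ such that neither $j_0$ nor $j_1=j_0+1$ is critical.

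We prove the following claim by induction for $n=0,\dots,s+1$. For $n=s+1$ it is a contradiction.

> There are $U\in\mathcal P_n$ with at most $w$ elements and a leaf $i\ge n$ such that, for each $b$ and each $b$-admissible $V\sqsupseteq U$, some frame with position $j_b$ and top $V$ satisfies $\rho_i$.

*Base case.* Take $i=0$, so that $\rho_i$ is `true`. Let $U$ be the canonical interpretation of $\sigma$ with new isolated elements $0,\dots,2N$. It is in $\mathcal P_0$ and has at most $\mathrm{width}(\pi)\le w$ elements. Given $V$, treat the new elements as in step 2 of the construction in Lemma 5, with $j=j_b$. Put $S=\{0\}$, and let $G$ consist of the pairs $(k,k+1)$. Let all other elements satisfy $H$ and have type 0 and empty rows. Then $j_b$ is the only switch, and the result is a frame with top $V$.

*Induction.* Let $U$ and $i$ be given for some $n\le s$. Choose $b$ so that the label of leaf $i$ is the wrong answer for frames with position $j_b$. Take the family $(V_c)_{c\in C}$ from (S2). The induction hypothesis gives frames $I_c\models\rho_i$ with position $j_b$ and top $V_c$. None of them reaches leaf $i$, so by Lemma 2 they all have rank greater than $i$. Hence there is a set $C'\subseteq C$ with $|C'|\ge|C|/N$ whose frames have a common rank $i'>i$.

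Now $j_b\in J_{i'}$. Since $j_0$ and $j_1$ are adjacent and not critical,

$$\min J_{i'}<j_0<j_1<\max J_{i'}.$$

Choose two frames satisfying $\rho_{i'}$ with these extreme positions. Apply Lemma 5, with $q=\rho_{i'}$, to these two frames together with the $I_c$ for $c\in C'$. The resulting interpretation $U'$ has at most $w$ elements. It maps by projection to $\prod_{c\in C'}V_c$, so it is in $\mathcal P_{n+1}$. Thus $U'$ and $i'$ satisfy the claim for $n+1$. □

### 4.4 Growing cycles

We now choose $\sigma$, $\Gamma_0$ and $\Gamma_1$. The clauses will require a cycle to be copied, possibly in shortened form. A product of many shortened copies then has only exponentially longer cycles. After $m$ rounds, the cycles are used as counters.

Fix $m\ge1$ and put $L_i=\exp_i(N)^6$. Fix also a deterministic two-counter machine and an input $\nu\ge0$. In each state $e$ the machine does one of three things: it halts; it increments a counter and goes to a state $e'$; or it examines a counter, going to $e'$ if it is zero and otherwise decrementing it and going to $e''$. The *run* starts in the configuration $(e_0,\nu,0)$.

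The vocabulary $\omega$ has unary symbols $Z,\mathit{Last}$, binary symbols $\mathit{Down}_0,\mathit{Down}_1,\mathit{Next}$, and a ternary symbol $E$. We write $E_p$ for the graph $\{(u,v):E(p,u,v)\}$. The vocabulary $\omega'$ adds binary symbols $\mathit{Use},\mathit{Pos}$ and a ternary symbol $\mathit{Conf}_e$ for each state $e$.

Let $\sigma$ be the negation-free test with the following canonical interpretation $\Sigma$. Its elements are the nodes of a complete $N$-ary tree with levels $0,\dots,m$, called *tags*, and $L_0$ further elements. Its facts are these:

- A tag $p$ of level $i<m$, with children $p_1,\dots,p_N$, has the facts $\mathit{Down}_{i\bmod2}(p,p_1)$ and $\mathit{Next}(p_k,p_{k+1})$ for $k<N$.
- The tags of level $m$ satisfy $\mathit{Last}$.
- The further elements form a directed cycle in the graph $E_p$ of the root tag $p$, and one of them satisfies $Z$.

For each $b$, the set $\Gamma_b$ contains the two clauses

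$$\mathit{Down}_b(p,p_1)\wedge\bigwedge_{k=1}^{N-1}\mathit{Next}(p_k,p_{k+1})\;\to\;\bigvee_{k=1}^N\mathit{Use}(p,p_k),\tag{1}$$

$$\mathit{Use}(p,p')\wedge E(p,u,v)\wedge Z(z)\;\to\;E(p',u,v)\vee E(p',u,z).\tag{2}$$

The set $\Gamma_{m\bmod2}$ also contains the *machine clauses* below. Here $\bar u=(u_1,u_2)$, the pair $\bar u'$ is $\bar u$ with $u_k$ replaced by $v$, and $\mathit{walk}_y$ abbreviates $\mathit{Last}(p)\wedge Z(v_0)\wedge\bigwedge_{0\le i<y}E(p,v_i,v_{i+1})$.

- **(M1)** $\mathit{walk}_y\to\mathit{Pos}(p,v_y)$ for $1\le y\le\nu$, and $\mathit{walk}_\nu\to\mathit{Conf}_{e_0}(p,v_\nu,v_0)$.
- **(M2)** If $e$ increments counter $k$: the two clauses with premise $\mathit{Conf}_e(p,\bar u)\wedge E(p,u_k,v)$ and respective conclusions $\mathit{Conf}_{e'}(p,\bar u')$ and $\mathit{Pos}(p,v)$.
- **(M3)** If $e$ examines counter $k$: the clauses $\mathit{Conf}_e(p,\bar u)\wedge Z(u_k)\to\mathit{Conf}_{e'}(p,\bar u)$ and $\mathit{Conf}_e(p,\bar u)\wedge\mathit{Pos}(p,u_k)\wedge E(p,v,u_k)\to\mathit{Conf}_{e''}(p,\bar u')$.
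- **(M4)** $\mathit{Pos}(p,u)\wedge Z(u)\to$ `false`.

All these clauses are safe. For a fixed machine, $\tau$ is fixed and $g=\nu+O(1)$ does not depend on $m$ or $N$.

We say that $E_p$ *has period* $r$ if some map $h$ from the domain to $\{0,\dots,r-1\}$ vanishes on $Z$ and satisfies $h(v)=(h(u)+1)\bmod r$ for all $(u,v)\in E_p$. We use three facts about periods. An empty graph has every period. If $f$ is a homomorphism and $E_{f(p)}$ has period $r$, then so does $E_p$. Finally, by the Chinese remainder theorem, a product of pairwise coprime periods is a period.

**Lemma 7.**

1. *If the counters are unbounded in the run, then no model of the machine clauses has an element $p$ satisfying $\mathit{Last}$ for which $E_p$ contains a nonempty closed walk through an element of $Z$.*
2. *Let $V$ be an $\omega$-interpretation in which $E_p$ has a period at least $L_m$ whenever $\mathit{Last}(p)$ holds. If the counters stay below $L_m$, or if $V$ has at most $L_m-2$ elements, then $V$ expands to a model of the machine clauses.*

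*Proof.* For the first item, unroll such a walk as $v_0,v_1,\dots$, with $Z(v_0)$. Induction along the run, using (M1)–(M3), shows two things. Each configuration $(e,n_1,n_2)$ yields $\mathit{Conf}_e(p,v_{n_1},v_{n_2})$, and $\mathit{Pos}(p,v_y)$ holds for every positive $y$ up to the largest counter value so far. As the counters are unbounded, this eventually includes a $y>0$ with $v_y=v_0$, contradicting (M4).

For the second item, let all new atoms with first argument $p$ be false unless $\mathit{Last}(p)$ holds. If it holds, let $h$ witness a period $r\ge L_m$ of $E_p$. If the counters stay below $L_m$, put $\gamma=r$. Otherwise $V$ has at most $r-2$ elements, and we choose $\gamma\in\{1,\dots,r-1\}$ outside the image of $h$. In both cases the following holds:

> If $(u,v)\in E_p$, $h(u)=y<\gamma$, and some counter value in the run exceeds $y$, then $h(v)=y+1<\gamma$.

Indeed, in the first case $y+1<L_m\le r$. In the second case $y+1\le\gamma<r$, so $h(v)=y+1$, and this value cannot be $\gamma$.

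Call a configuration of the run *early* if both counters have stayed below $\gamma$ up to and including it. Let $\mathit{Conf}_e(p,u_1,u_2)$ hold exactly when $(e,h(u_1),h(u_2))$ is early, and let $\mathit{Pos}(p,u)$ hold exactly when $h(u)\ne0$.

The displayed statement gives (M2). Applied along a walk, it gives $h(v_y)=y<\gamma$ for $y\le\nu$, and hence (M1). For (M3), $Z(u_k)$ implies $h(u_k)=0$, while $\mathit{Pos}(p,u_k)\wedge E(p,v,u_k)$ implies $h(u_k)>0$ and $h(v)=h(u_k)-1$. So the conclusion describes the next configuration, which is early. Clause (M4) holds since $h$ vanishes on $Z$. □

**Lemma 8.** *If the counters are unbounded in the run, there is a ladder of height $m$.*

*Proof.* Put $F_0=L_0$ and $F_{i+1}=F_i!$. Let $\chi_i$ list the facts of $\Sigma$ among the tags of the subtree rooted at a tag $p$ of level $i$, and assert that $E_p$ has a closed walk of length $F_i$ through an element of $Z$. Then $\chi_0=\sigma$.

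Let $i<m$, and consider a model of $\chi_i$ and $\Gamma_{i\bmod2}$. Let $v_0,\dots,v_{F_i}=v_0$ be the closed walk, with $Z(v_0)$. By (1), $\mathit{Use}(p,p')$ holds for the witness $p'$ of some child of $p$. By (2), each $k<F_i$ satisfies $E(p',v_k,v_{k+1})$ or $E(p',v_k,v_0)$. The alternatives coincide for $k=F_i-1$, so there is a least $k$ with $E(p',v_k,v_0)$. This gives a closed walk through $v_0$ in $E_{p'}$ of length $k+1$, which divides $F_{i+1}$. Hence $\chi_{i+1}$ holds.

The condition for $i=m$ is the first item of Lemma 7. □

**Lemma 9.** *There is an $(L_m-2)$-strategy. If the counters stay below $L_m$, there is an $\infty$-strategy.*

*Proof.* Call an $\omega$-interpretation *$n$-tame* if, apart from the relation $E$, it is a power $\Sigma^d$ with $d\ge1$, and the following hold for every element $p$.

- **(P1)** If all coordinates of $p$ are $k$-th children, for some $k>n$, then $E_p$ is empty.
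- **(P2)** If all coordinates of $p$ are tags of level $i$, then $E_p$ has a period at least $L_i$.

Let $\mathcal P_n$ consist of the finite interpretations that map homomorphically to an $n$-tame one. Since $\Sigma$ is 0-tame, (S1) holds.

For (S2), fix $n<N$, $b$, and $U\in\mathcal P_n$ within the relevant size bound. Let $f:U\to W$ be a homomorphism to an $n$-tame $W$. Let $C$ be the set of tuples $c=(c_1,\dots,c_m)$ in which $c_i$ is a prime at most $L_{i-1}$. We construct extensions $W_c\sqsupseteq W$ and then pull them back.

*The extensions.* Call $p'\in\mathrm{dom}(W)$ a *target* if each coordinate of $p'$ is the $(n+1)$-th child of a tag whose level has parity $b$. Its *parent* $p$ is defined coordinatewise. By (P1), $E_{p'}$ is empty. By parity, $p$ is not a target. We obtain $W_c$ by changing only the graphs of the targets.

If the coordinates of a target $p'$ do not all have the same level, let $E_{p'}$ contain all pairs. If they all have level $i$, take a map $h$ witnessing a period at least $L_{i-1}$ of $E_p$, and put

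$$h'(u)=\min(h(u),c_i-1),\qquad E_{p'}=\{(u,v):h'(v)=(h'(u)+1)\bmod c_i\}.$$

This graph has period $c_i$.

Let $\mathit{Use}$ consist of the pairs $(p,p')$ with $p'$ a target and $p$ its parent. Clause (1) holds because its premise makes $p_{n+1}$ a target with parent $p$. Clause (2) is trivial if $E_{p'}$ contains all pairs. Otherwise, let $(u,v)\in E_p$ and $Z(z)$. If $h(u)<c_i-1$, then $h(v)=h(u)+1\le c_i-1$, so $(u,v)\in E_{p'}$. If not, then $h'(u)=c_i-1$ and $h'(z)=0$, so $(u,z)\in E_{p'}$.

*Large products are $(n+1)$-tame.* Let $C'\subseteq C$ with $|C'|\ge|C|/N$. Apart from $E$, the product $\prod_{c\in C'}W_c$ is a power of $\Sigma$. It satisfies (P1) for $n+1$, since only graphs of targets were changed.

For (P2), let $p=(p_c)_{c\in C'}$ consist entirely of tags of level $i$. If some $p_c$ is not a target, the projection to $W_c$ gives $E_p$ a period at least $L_i$. Otherwise $i\ge1$, and the projections give $E_p$ the period $c_i$ for every $c\in C'$.

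Put $X=\exp_{i-1}(N)\ge N\ge6$. For $x\ge17$ there are more than $x/\ln x\ge\sqrt x$ primes up to $x$ [11]. So there are at least $X^3$ primes up to $L_{i-1}=X^6$. At least a fraction $1/N$ of them occur as $c_i$ for some $c\in C'$. These are at least $X^3/N\ge6X$ distinct primes. Their product is a period of $E_p$ and is at least $2^{6X}=L_i$.

*Pulling back.* Let $V_c$ be the pullback of $W_c$ along $f$. Then $U\sqsubseteq V_c$ and $V_c\to W_c$. So $\prod_{c\in C'}V_c\in\mathcal P_{n+1}$ for all $C'$ as above. The pullback of $\mathit{Use}$ makes (1) and (2) true in $V_c$.

If $b\equiv m$, the machine clauses must hold as well. In this case no element satisfying $\mathit{Last}$ is a target. By (P2), the graphs of such elements have periods at least $L_m$ in $W_c$, and hence the same is true in $V_c$. As $V_c$ has the domain of $U$, the second item of Lemma 7 applies. The machine clauses do not mention $\mathit{Use}$, so the two expansions can be combined. Thus $V_c$ is $b$-admissible. □

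### 4.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $\nu=0$ and a machine that increments a counter forever. Let $T=T_Q$ and $\kappa=g+1$. The size and length of $T$ are as stated, and Lemmas 4 and 8 give the first item.

By Lemmas 6 and 9, an equivalent tree of size less than $N/2-1$ has more than $L_m-2-\mathrm{width}(\pi)$ variables. Put $X=\exp_m(N)$. Then $X\ge64$, and $X$ is at least each of $2N+3$, $N^m$ and $N^2$. Therefore

$$\mathrm{width}(\pi)\le2N+3+2N^m+N^6\le3X+X^3,$$

and the number of variables exceeds $X^6-2-3X-X^3\ge X$. □

*Proof of Theorem 3.* For membership, we may assume that the given bound is below the size, or the depth, of the input tree. Candidate trees then have size at most $2^\ell$, where $\ell$ is the input length. By Theorem 1 it suffices to enumerate those of length at most $\exp_{2^{\ell+1}+\kappa}(\ell)$ and test each for equivalence. The time is bounded by a tower of elementary height.

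For hardness, fix a Tower-complete language $K$ and a Turing machine deciding it within a tower of elementary height. Simulate this machine by a fixed two-counter machine [9], at the cost of a bounded number of exponentials. Modify it to increment a counter forever upon acceptance. From a word $x$ we can then compute, in elementary time, an input $\nu$ and a number $m\ge1$ such that:

- if $x\in K$, the counters are unbounded in the run;
- if $x\notin K$, they stay below $\exp_m(1)$, and hence below $L_m$.

Put $s=m+g+1$ and $N=\exp_k(s)+2s+6$. The tree $T_Q$ is computable in elementary time, is over a fixed vocabulary, and has size $n=N+g+1$.

If $x\in K$, Lemmas 4 and 8 give an equivalent tree of size $s$, and $\exp_k(s)\le n$. If $x\notin K$, Lemmas 6 and 9 show that every equivalent safe tree has size at least $N/2-1\ge n/3$. This proves hardness of the gap problem.

Finally, $s\ge2$ and $k\ge2$ give $n/3\ge2^s$. So in the first case some equivalent tree has size and depth at most $s$. In the second case, no equivalent tree has size or depth at most $s$. Both decision problems are therefore Tower-hard. □

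## 5 Discussion

Together with the translation in [8], Theorem 1 makes it possible to compute a smallest safe FOLDT for any Boolean combination of safe existential sentences without equality. Theorem 2 shows that this tree may be far too long to write down. The number of nodes can thus be a very poor measure of the simplicity of a first-order tree. The effect depends on counting nodes: total length can be minimized in elementary time by trying all shorter trees.

Non-elementary growth is known for several translations of first-order formulas into normal forms [7]. There, the given formulas have unbounded quantifier alternation. Here both the given tree and its minimization are Boolean combinations of existential sentences. By Theorem 4, the growth is due to the negative literals that safety permits. Negation-free FOLDTs correspond to the bounded adaptive left query algorithms over the Boolean semiring studied in [5]. Theorem 4 therefore also shows that the number of queries made by such an algorithm can be minimized in elementary time.

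The lower bounds hold against a larger class of competing trees. Lemma 5 does not use the safety of $q$, and an equality or inequality that holds in every coordinate also holds between the tuples. So they apply to decision trees whose tests are arbitrary existentially closed conjunctions of literals, with equality allowed.

Two questions remain open. The height of the tower for trees of size $s$ lies between $s-O(1)$ and $2s+O(1)$, and we do not know the right coefficient. Also, our fixed vocabularies have symbols of arity five, and we do not know whether the lower bounds hold for colored graphs.

## References

1. Blockeel, H., De Raedt, L.: Top-down induction of first-order logical decision trees. Artificial Intelligence 101, 285–297 (1998)
2. Carton, O., Perrin, D., Pin, J.-É.: A survey on difference hierarchies of regular languages. Logical Methods in Computer Science 14(1) (2018)
3. ten Cate, B., Dalmau, V.: The product homomorphism problem and applications. In: ICDT 2015, pp. 161–176 (2015)
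4. ten Cate, B., Dalmau, V., Funk, M., Lutz, C.: Extremal fitting problems for conjunctive queries. In: PODS 2023. ACM (2023), arXiv:2206.05080
5. ten Cate, B., Kolaitis, P.G., Kristjánsson, A.Á.: Adaptive query algorithms for relational structures based on homomorphism counts. In: MFCS 2025, article 16 (2025), arXiv:2504.16567
6. Chandra, A.K., Merlin, P.M.: Optimal implementation of conjunctive queries in relational data bases. In: STOC 1977, pp. 77–90. ACM (1977)
7. Dawar, A., Grohe, M., Kreutzer, S., Schweikardt, N.: Model theory makes formulas large. In: ICALP 2007, pp. 913–924. Springer (2007)
8. Gillis, J.J.M., Van den Bussche, J.: Expressive power of safe first-order logical decision trees. In: Inductive Logic Programming (ILP 2011), pp. 160–172. Springer (2012)
9. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
10. Plotkin, G.D.: A note on inductive generalization. Machine Intelligence 5, 153–163 (1970)
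11. Rosser, J.B., Schoenfeld, L.: Approximate formulas for some functions of prime numbers. Illinois Journal of Mathematics 6, 64–94 (1962)
12. Schmitz, S.: Complexity hierarchies beyond elementary. ACM Transactions on Computation Theory 8(1), article 3 (2016)
13. Sieling, D.: Minimization of decision trees is hard to approximate. Journal of Computer and System Sciences 74(3), 394–403 (2008)
14. Willard, R.: Testing expressibility is hard. In: CP 2010, pp. 9–23. Springer (2010)
15. Zantema, H., Bodlaender, H.L.: Finding small equivalent decision trees is hard. International Journal of Foundations of Computer Science 11(2), 343–354 (2000)
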